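\documentclass[12pt]{amsproc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[Smoothness Thresholds for Bregman-KM Iterations]
{Sharp Smoothness Thresholds for Krasnosel'ski\u{\i}-Mann Iterations with Bregman Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how smooth a Legendre function must be for the Bregman Krasnosel'ski\u{\i}-Mann iteration to converge locally for every nonexpansive map of a Hilbert space. Let $\omega$ be a modulus of continuity of the Hessian. In $\R^d$, $d\ge2$, with Robbins-Monro step-sizes or with a constant step $1/m$ for an integer $m$, the necessary and sufficient condition is $\int_0^1\omega(t)^2t^{-2}\,dt<\infty$. On the H\"older scale this means more than $5/2$ derivatives. For every other constant step, and for all these steps in infinite dimension, the condition is $\omega(t)=O(t)$. Below the thresholds we construct iterations that are repelled by the unique fixed point, that cycle, or that escape to infinity.
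\end{abstract}
\maketitle

\section{Introduction}
A fixed point of a nonexpansive map $T$ of a Hilbert space can be computed by the Krasnosel'ski\u{\i}-Mann (KM) scheme \cite{Kra,Mann},
\begin{equation}\label{eq:KM}
y_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n,
\end{equation}
which converges weakly if a fixed point exists and $\sum_n\alpha_n(1-\alpha_n)=\infty$ \cite{BC}. Averaging in the dual coordinates of a Legendre function $\vartheta$, as in mirror descent, gives instead
\begin{equation}\label{eq:BKM}
x_{n+1}=\nabla\vartheta^*\bigl((1-\alpha_n)\nabla\vartheta(x_n)+\alpha_n\nabla\vartheta(Tx_n)\bigr).
\end{equation}
The usual theory of such methods requires the operator to be adapted to $\vartheta$, so that a Bregman distance to the solutions decreases \cite{BBC03,MRS,Zhang}.

Hashemi Sababe and Lotfali Ghasab \cite{HL} recently proposed a noisy version of \eqref{eq:BKM} for maps that are nonexpansive \emph{in the norm} and otherwise unrelated to $\vartheta$. They assert convergence for every uniformly convex $\vartheta$. This fails even without noise, for a smooth $\vartheta$ and a linear contraction of the plane (Corollary~\ref{cor:global}). Near a fixed point, however, the averages in \eqref{eq:KM} and \eqref{eq:BKM} agree to first order. Their proposal therefore raises a question: \emph{how smooth must $\vartheta$ be for \eqref{eq:BKM} to converge locally for every nonexpansive $T$?}

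The closest earlier results concern inexact KM iterations. They allow summable errors \cite{Com,LFP,BCP} or martingale noise \cite{BrC}. If $\nabla^2\vartheta$ is $\beta$-H\"older and $r_n=|Tx_n-x_n|$, then \eqref{eq:BKM} is a KM iteration with deterministic errors of size $\alpha_nr_n^{1+\beta}$, while the Fej\'er inequality controls only $\sum_n\alpha_nr_n^2$. This approach handles $\beta=1$ and stops there.

We answer the question for every concave modulus of continuity (Theorem~\ref{thm:main}). For $\beta$-H\"older Hessians, $0<\beta\le1$, local convergence is guaranteed exactly in the following cases.
\begin{center}
\begin{tabular}{lcc}
\textbf{Step-sizes} & $\R^d$, $d\ge2$ & \textbf{Infinite dimension}\\ \hline
$\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$ & $\beta>1/2$ & $\beta=1$\\
$\alpha_n\equiv\alpha\in\{1/2,1/3,1/4,\dots\}$ & $\beta>1/2$ & $\beta=1$\\
any other constant $\alpha\in(0,1)$ & $\beta=1$ & $\beta=1$
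\end{tabular}
\end{center}
Thus the step $1/2$ needs about half a derivative less than the step $0.49$. In the first two rows the errors nearly telescope along the orbit, and what remains behaves like a Young integral \cite{Young}. We estimate it by the dyadic argument behind the sewing lemma \cite{Gub,FdP}, in an $L^2$ form related to \cite{FS}. Nonexpansiveness of $T$ supplies the regularity that closes the estimate.

Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:conv} states the classification and analyzes one step. Section~\ref{sec:rates} proves convergence below Lipschitz regularity, with residual bounds. Section~\ref{sec:sharp} gives the three counterexamples, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\X$ is a real Hilbert space with norm $|\cdot|$, the map $T\colon\X\to\X$ is nonexpansive, and $V=T-I$. Then $V$ is $2$-Lipschitz and
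\begin{equation}\label{eq:coco}
2\langle x-y,Vx-Vy\rangle\le-|Vx-Vy|^2 .
\end{equation}
The set $\Fix T$ is convex. If it is nonempty, $Vx_n\to0$, and $|x_n-q|$ converges for each $q\in\Fix T$, then $x_n$ converges weakly to a fixed point, by demiclosedness and Opial's lemma \cite{BC}. We fix a smooth even function $\chi\colon\R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and has support in $(-\frac14,\frac14)$.

\begin{Definition}[Legendre function]
A proper lower semicontinuous convex function $\vartheta$ is \emph{Legendre} if it is essentially smooth and essentially strictly convex. Then $\nabla\vartheta$ and $\nabla\vartheta^*$ are inverse bijections between the interiors of the domains of $\vartheta$ and $\vartheta^*$ \cite{BBC01}. We write $D_\vartheta(x,y)=\vartheta(x)-\vartheta(y)-\langle\nabla\vartheta(y),x-y\rangle$.
\end{Definition}

\begin{Definition}[Modulus]
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. A map $H$ \emph{has modulus} $C\omega$ if $\|H(x)-H(y)\|\le C\omega(|x-y|)$. We consider the conditions
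\[
\text{(Dini)}\quad\int_0^1\frac{\omega(t)^2}{t^2}\,dt<\infty,
\qquad\qquad
\text{(Lip)}\quad\sup_{t>0}\frac{\omega(t)}t<\infty .
\]
\end{Definition}

Since $\omega(t)/t$ is nonincreasing,
\begin{equation}\label{eq:concave}
\omega(s)\min(1,t/s)\le\omega(t)\qquad(s,t>0),
\end{equation}
and $\omega(s)^2/s\le2\int_{s/2}^s\omega(t)^2t^{-2}dt$. Hence (Dini) implies, uniformly in $0<R\le1$,
\begin{equation}\label{eq:dyadic}
\sum_{k\ge0,\ 2^kR\le1}\frac{\omega(2^kR)^2}{2^kR}\le C,\qquad\omega(R)\le C\sqrt R .
\end{equation}

A \emph{KM orbit} is a sequence $(y_n)_{n\ge i}$ satisfying \eqref{eq:KM}. We write $w_n=Vy_n$.

\begin{Lemma}[Classical Estimates]\label{lem:KM}
Let $0<\alpha_n\le\bar\alpha<1$.
\begin{enumerate}
\item If $x_{n+1}=x_n+\alpha_nv_n+e_n$ with $v_n=Vx_n$, then $|v_{n+1}|\le|v_n|+2|e_n|$ and
\[
|v_{n+1}|^2+\frac{1-\bar\alpha}{2\alpha_n}|v_{n+1}-v_n|^2\le|v_n|^2+\frac{2|e_n|^2}{(1-\bar\alpha)\alpha_n}.
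\]
\item For two KM orbits, $|y_n-y_n'|$ and $|w_n|$ are nonincreasing, and
\[
(1-\bar\alpha)\sum_{n\ge i}\alpha_n|w_n-w_n'|^2\le|y_i-y_i'|^2 .
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
With $u=v_{n+1}-v_n$, inequality \eqref{eq:coco} gives
$\alpha_n(|v_{n+1}|^2-|v_n|^2)\le-(1-\bar\alpha)|u|^2+2|e_n||u|$.
This implies the display in (1). In particular an exact step does not increase the residual, and the other bound in (1) follows because $V$ is $2$-Lipschitz. For (2), expand $|y_{n+1}-y_{n+1}'|^2$ and use \eqref{eq:coco}.
\end{proof}

\section{Bregman-KM Algorithm and Local Convergence}\label{sec:conv}
We study \eqref{eq:BKM} under the following assumptions.
\begin{itemize}
\item[(A1)] $T$ is nonexpansive and $Tp=p$.
\item[(A2)] $\vartheta$ is Legendre. Near $p$ it is of class $C^2$ and $\nabla^2\vartheta$ has modulus $C\omega$ for some $C$. The operator $\nabla^2\vartheta(p)$ is invertible.
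\item[(A3)] The steps $\alpha_n\in(0,1)$ are either \emph{constant} or \emph{diminishing}, the latter meaning $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\end{itemize}
Put $A_n=\sum_{k<n}\alpha_k$, $\bar\alpha=\sup_n\alpha_n<1$, $\alpha_*=\lim_n\alpha_n$ and $\epsilon_n=\alpha_n|\alpha_n-\alpha_*|$. Then $\sum_n\epsilon_n<\infty$.

The scheme of \cite{HL} has $\nabla\vartheta(Tx_n+U_n)$ in place of $\nabla\vartheta(Tx_n)$. We take $U_n=0$, because centered noise in this position generally changes the limit. For instance, if $T\equiv0$, $\vartheta(x)=x^2+e^x$, $\alpha_n=1/(n+2)$ and the $U_n$ are independent fair signs, then almost surely $\vartheta'(x_n)\to\cosh1\ne\vartheta'(0)$.

\begin{Definition}[Telescoping steps, local convergence]
The steps are \emph{telescoping} if they are diminishing or if $\alpha_n\equiv1/m$ for an integer $m\ge2$. Given $\X$ and the steps, $\omega$ \emph{guarantees local convergence} if, for all $T,\vartheta,p$ satisfying (A1)--(A2) and all $x_0$ close enough to $p$, the sequence \eqref{eq:BKM} is well defined and converges weakly to a fixed point of $T$.
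\end{Definition}

\begin{Theorem}[Smoothness Thresholds]\label{thm:main}
Let $\dim\X\ge2$, assume \textup{(A3)}, and let $\omega$ be a modulus.
\begin{enumerate}
\item If $\dim\X<\infty$ and the steps are telescoping, then $\omega$ guarantees local convergence if and only if \textup{(Dini)} holds.
\item In every other case, $\omega$ guarantees local convergence if and only if \textup{(Lip)} holds.
\end{enumerate}
When the condition holds, the neighborhood of $p$ can be chosen independently of $T$.
\end{Theorem}

Sufficiency is proved in Proposition~\ref{prop:lip} and Theorem~\ref{thm:dini}, and necessity in Theorems~\ref{thm:barrier}, \ref{thm:cycle} and~\ref{thm:infinite}.

For sufficiency we translate so that $p=0$ and localize. Let $H_0=\nabla^2\vartheta(0)$ and
\[
F(x)=\nabla\vartheta(0)+H_0x+\chi(|x|/\varepsilon)\bigl(\nabla\vartheta(x)-\nabla\vartheta(0)-H_0x\bigr).
\]
Then $\sup\|F'-H_0\|=O(\omega(\varepsilon))$. For a small fixed $\varepsilon$, the map $F$ is therefore a bi-Lipschitz $C^1$ diffeomorphism of $\X$. Both $H(x)=F'(x)$ and $B(x)=H(x)^{-1}$ are bounded and have modulus $C\omega$ on all of $\X$. It is enough to study
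\[
F(x_{n+1})=(1-\alpha_n)F(x_n)+\alpha_nF(Tx_n).
\]
Indeed, we shall prove $|x_n|\le2|x_0|$ for small $x_0$, so that $x_n$ and $Tx_n$ remain where $F=\nabla\vartheta$. Write
\[
v_n=Vx_n,\qquad r_n=|v_n|,\qquad e_n=x_{n+1}-x_n-\alpha_nv_n .
\]
Until the end of Section~\ref{sec:rates}, constants $C$ may depend on $\X$, $F$, $\omega$ and the steps, but not on $T$ or $x_0$.

\begin{Lemma}[One-Step Error]\label{lem:step}
We have
\begin{equation}\label{eq:size}
|x_{n+1}-x_n|\le C\alpha_nr_n,\qquad|e_n|\le C\alpha_nr_n\omega(r_n).
\end{equation}
For telescoping steps there is a map $\Phi\colon\X^2\to\X$ with $\Phi(x,0)=0$ whose increments $\Phi[x,x';v]=\Phi(x',v)-\Phi(x,v)$ satisfy
\begin{gather}
|\Phi[x,x';v]|\le C|x-x'|\,\omega(|v|),\label{eq:phi1}\\
|\Phi[x,x';v]-\Phi[x,x';v']|\le C\omega(|x-x'|)\,|v-v'|,\label{eq:phi2}\\
\bigl|e_n-B(x_n)\Phi[x_n,x_{n+1};v_n]\bigr|\le C\alpha_nr_n\omega(r_n)^2+C\epsilon_nr_n\omega(r_n).\label{eq:phi3}
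\end{gather}
\end{Lemma}
\begin{proof}
Drop the index $n$ and write $x_+=x_{n+1}$. Set
\begin{align*}
E=F(x_+)-F(x+\alpha v)&=\alpha[F(x+v)-F(x)]-[F(x+\alpha v)-F(x)]\\
&=\alpha\int_0^1[H(x+sv)-H(x+s\alpha v)]v\,ds .
\end{align*}
As $F$ is bi-Lipschitz, \eqref{eq:size} follows. The segment from $x+\alpha v$ to $x_+$ lies within $Cr$ of $x$, so $e=B(x)E+O(\alpha r\omega(r)^2)$.

Let $\mu$ be the uniform probability on $\{0,\frac1m,\dots,\frac{m-1}m\}$ if $\alpha_n\equiv1/m$, and Lebesgue measure on $[0,1]$ for diminishing steps. Define
\[
\Phi(x,v)=\int[F(x+sv)-F(x)]\,d\mu(s).
\]
Differentiating in $x$ gives \eqref{eq:phi1}, and differentiating in $v$ gives \eqref{eq:phi2}. In the first case the sum telescopes and $\Phi[x,x+\alpha v;v]=E$. In the second case
\[
\Phi[x,x+\alpha v;v]-E=\int_0^\alpha\bigl[F(x+v+sv)-F(x+v)-F(x+sv)+F(x)\bigr]ds,
\]
which is $O(\alpha^2r\omega(r))$. By \eqref{eq:phi1}, replacing $x+\alpha v$ with $x_+$ costs at most $C|e|\omega(r)$. This proves \eqref{eq:phi3}.
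\end{proof}

The Lipschitz case is the usual argument with summable errors \cite{Com}.

\begin{Proposition}[Lipschitz Hessians]\label{prop:lip}
Under \textup{(A1)--(A3)} and \textup{(Lip)}, the iteration converges weakly to a fixed point for all $x_0$ in a neighborhood of $p$ that is independent of $T$.
\end{Proposition}
\begin{proof}
We have $|e_n|\le C\alpha_nr_n^2$ and $|x_n+\alpha_nv_n|^2\le|x_n|^2-(1-\bar\alpha)\alpha_nr_n^2$. Hence, for small $x_n\ne0$,
\[
|x_{n+1}|\le|x_n|-\Bigl(\frac{1-\bar\alpha}{2|x_n|}-C\Bigr)\alpha_nr_n^2\le|x_n|-\alpha_nr_n^2 .
\]
For small $x_0$ it follows that $|x_n|\le|x_0|$, $\sum\alpha_nr_n^2<\infty$ and $\sum|e_n|<\infty$. By Lemma~\ref{lem:KM}, $r_n$ converges, necessarily to $0$, and $|x_n-q|$ converges for every $q\in\Fix T$.
\end{proof}

\begin{example}[Entropy and Power Kernels]
Proposition~\ref{prop:lip} applies to $\sum_jx_j\ln x_j$ at fixed points with positive coordinates. The Hessian of $\frac12|x|^2+\sum_j|x_j|^q$ with $2<q<3$ is not Lipschitz at points with a zero coordinate. For $q>5/2$ and telescoping steps, Theorem~\ref{thm:main} still gives local convergence at every fixed point in $\R^d$.
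\end{example}

\section{Non-Asymptotic Tracking and Residual Bounds}\label{sec:rates}
In this section (Dini) holds and the steps are telescoping. We first show that the iteration follows a KM orbit for a long time. Finite dimension enters only afterwards, when these estimates are summed.

\begin{Definition}[Window]
A pair of indices $i<j$ is an \emph{$R$-window} if $r_n\le R$ for $i\le n\le j$, its \emph{duration} $N=A_j-A_i$ is at least $4$, and its \emph{size} $a=R\sqrt N$ is at most $1$.
\end{Definition}

Within a window, shift time so that $A_i=0$. For $t\in[A_n,A_{n+1})\subset[0,N)$, call $n$ the \emph{index} of $t$ and put
\[
x(t)=x_n,\qquad v(t)=v_n,\qquad G(t)=\sum_{i\le k<n}e_k,\qquad\tau(t)=t-A_n .
\]
We write $\Delta_hu(t)=u(t+h)-u(t)$ for $t\in[0,N-h)$, and $\|\cdot\|_2$ for the $L^2$ norm of a function on its domain. By \eqref{eq:size},
\begin{equation}\label{eq:crude}
|\Delta_hx|\le C(h+1)R,\qquad|\Delta_hG|\le C(h+1)R\,\omega(R).
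\end{equation}

The next lemma says that the residual is as regular as the accumulated error. Its proof moves the error into the argument of $V$, in the spirit of \cite{SS}.

\begin{Lemma}[Residual Increments]\label{lem:inc}
In an $R$-window, $\|\Delta_Mv\|_2\le C(MR+\|\Delta_MG\|_2)$ for every integer $1\le M<N$.
\end{Lemma}
\begin{proof}
Let $Z(t)=x_i+\int_0^tv=x(t)-G(t)+\tau(t)v(t)$. Then $|\Delta_MZ(0)|\le MR$, and by \eqref{eq:coco}, almost everywhere,
\[
\frac d{dt}|\Delta_MZ|^2\le-|\Delta_Mv|^2+2|\Delta_MG||\Delta_Mv|+2\langle\Delta_M(\tau v),\Delta_Mv\rangle .
\]
Integrate over $[0,N-M)$. If $\alpha_n\equiv1/m$, then $\tau$ is $M$-periodic and $\Delta_Mv$ is constant on each step, so the last term contributes $\bar\alpha\|\Delta_Mv\|_2^2$. For diminishing steps $\|\tau v\|_2^2\le R^2\sum\alpha_n^3$, so it contributes at most $CR\|\Delta_Mv\|_2$. In both cases
\[
(1-\bar\alpha)\|\Delta_Mv\|_2^2\le M^2R^2+C(R+\|\Delta_MG\|_2)\|\Delta_Mv\|_2 .\qedhere
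\]
\end{proof}

\begin{Lemma}[Cancellation of Errors]\label{lem:sew}
In an $R$-window, $\|\Delta_hG\|_2\le Ca^{3/2}$ for $0\le h\le\sqrt N$.
\end{Lemma}
\begin{proof}
For integers $k\ge0$ with $2^k\le\sqrt N$, set $\rho_k=2^kR\le a$, $\omega_k=\omega(\rho_k)$, and
\[
\Xi_k(t)=B(x(t))\,\Phi[x(t),x(t+2^k);v(t)],\qquad P_k=\|\Delta_{2^k}G-\Xi_k\|_2 .
\]
By \eqref{eq:crude} and \eqref{eq:phi2} with $v'=0$, we have $|\Xi_k|\le CR\omega_k$. Thus
\begin{equation}\label{eq:GP}
\|\Delta_{2^k}G\|_2\le P_k+Ca\omega_k .
\end{equation}

\emph{The smallest scale.} Let $l<l'$ be the indices of $t$ and $t+1$. Then $\Delta_1G(t)=\sum_{l\le n<l'}e_n$ and $\sum_{l\le n<l'}\alpha_n\le2$. Apply \eqref{eq:phi3} to each term and replace $B(x_n)$ with $B(x_l)$. By \eqref{eq:phi1} the replacements cost $CR\omega_0^2$ in total. Summation by parts gives
\[
\sum_{n=l}^{l'-1}\Phi[x_n,x_{n+1};v_n]-\Phi[x_l,x_{l'};v_l]
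=\sum_{n=l}^{l'-2}\bigl(\Phi[x_{n+1},x_{l'};v_{n+1}]-\Phi[x_{n+1},x_{l'};v_n]\bigr).
\]
By \eqref{eq:phi2} and the Cauchy-Schwarz inequality,
\[
|\Delta_1G(t)-\Xi_0(t)|\le CR\omega_0^2+CR\omega_0\sum_{l\le n<l'}\epsilon_n
+C\omega_0\Bigl(\sum_{l\le n<l'}\frac{|v_{n+1}-v_n|^2}{\alpha_n}\Bigr)^{1/2}.
\]
A given $n$ occurs in these sums only when $t<A_{n+1}\le t+1$, which is a set of times of measure at most $1$. Moreover $\sum\epsilon_n<\infty$, and Lemma~\ref{lem:KM}(1) with \eqref{eq:size} gives $\sum_{i\le n<j}|v_{n+1}-v_n|^2/\alpha_n\le C(R^2+a^2\omega_0^2)$. Therefore
\begin{equation}\label{eq:P0}
P_0\le C\omega_0(a\omega_0+\rho_0).
\end{equation}

\emph{Doubling the scale.} Let $M=2^k$ with $2M\le\sqrt N$, and write $x'=x(t+M)$, $x''=x(t+2M)$. Then
\[
\Xi_{k+1}(t)-\Xi_k(t)-\Xi_k(t+M)=B(x(t))\Phi[x',x'';v(t)]-B(x')\Phi[x',x'';v(t+M)].
\]
By \eqref{eq:phi2} and the modulus of $B$, this has norm at most $C\omega_k(R\omega_k+|\Delta_Mv(t)|)$. Lemma~\ref{lem:inc} and \eqref{eq:GP} now yield $P_{k+1}\le2P_k+C\omega_k(a\omega_k+\rho_k+P_k)$, that is,
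\[
\frac{P_{k+1}}{\rho_{k+1}}\le(1+C\omega_k)\frac{P_k}{\rho_k}+C\Bigl(a\frac{\omega_k^2}{\rho_k}+\omega_k\Bigr).
\]
By \eqref{eq:dyadic}, $\sum_k\omega_k^2/\rho_k\le C$ and $\sum_k\omega_k\le C\sqrt a$. Starting from \eqref{eq:P0}, we obtain $P_k\le C\rho_k\sqrt a$. Then \eqref{eq:GP} gives $\|\Delta_{2^k}G\|_2\le Ca\sqrt{\rho_k}$.

For general $h$, sum these bounds over the binary expansion of $\lfloor h\rfloor$. By \eqref{eq:crude}, the fractional part adds at most $Ca\omega_0\le Ca^{3/2}$.
\end{proof}

\begin{Proposition}[Tracking]\label{prop:track}
Let $(i,j)$ be an $R$-window, and let $(y_n)$ be the KM orbit with $y_i=x_i$. Define the step functions $y(t)$ and $w(t)$ as above. Then
\[
\max_{i\le n\le j}|x_n-y_n|+\|v-w\|_2\le Ca^{3/2},\qquad r_j\le r_i+CR\sqrt a .
\]
\end{Proposition}
\begin{proof}
Cut $[0,N)$ into $\lceil\sqrt N\rceil$ intervals of equal length $\ell\in[\frac12\sqrt N,\sqrt N]$, so $\ell\ge1$. Let $\bar G$ equal the mean of $G$ on each of them. By Lemma~\ref{lem:sew},
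\[
\|G-\bar G\|_2^2\le\frac1\ell\int_0^\ell\|\Delta_hG\|_2^2\,dh\le Ca^3,\qquad
\operatorname{Var}\bar G\le\frac{\sqrt N}\ell\|\Delta_\ell G\|_2\le Ca^{3/2},
\]
where $\operatorname{Var}$ denotes total variation. Every $t$ lies in a unit interval on which $\bar G$ is constant and $G$ oscillates by at most $CR\omega(R)\le Ca^{3/2}$. Hence $\sup|G-\bar G|\le Ca^{3/2}$. Since $G(0)=0$, also $\sup|\bar G|+\sup|G|\le Ca^{3/2}$.

Let $W(t)=\int_0^t(v-w)$, so that $W=x-y-G+\tau(v-w)$. By \eqref{eq:coco},
\[
\frac d{dt}|W|^2\le-(1-2\tau)|v-w|^2-2\langle G-\bar G,v-w\rangle-2\langle\bar G,W'\rangle .
\]
The mean of $1-2\tau$ over any initial part of a step is at least $1-\bar\alpha$. Integrating, and treating the last term by parts, we get for all $t\le N$
\[
|W(t)|^2+(1-\bar\alpha)\int_0^t|v-w|^2\le Ca^{3/2}\bigl(\|v-w\|_2+\sup|W|\bigr).
\]
Thus $\sup|W|+\|v-w\|_2\le Ca^{3/2}$. The first assertion follows from $x_n-y_n=W(A_n)+\sum_{i\le k<n}e_k$, using $|e_{j-1}|\le Ca^{3/2}$ when $n=j$.

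As $a^{3/2}/\sqrt N=R\sqrt a$, it also follows that
\begin{equation}\label{eq:good}
|v(t)-w(t)|\le CR\sqrt a\quad\text{for some }t\in[N/2,N).
\end{equation}
Since $|w|\le r_i$, the index $i'$ of this $t$ satisfies $r_{i'}\le r_i+CR\sqrt a$. Moreover $A_j-A_{i'}\le N/2+1\le3N/4$. Repeat the argument with $(i',j)$ as long as the duration is at least $4$. The sizes decrease geometrically, so the increments add up to at most $CR\sqrt a$. The remaining steps have duration less than $4$, and by Lemma~\ref{lem:KM}(1) they add at most $CR\omega(R)\le CR\sqrt a$.
\end{proof}

We shall use one window for each halving of the residual, so we need $\sum a^{3/2}<\infty$ over these windows. The next lemma provides this in finite dimension. It follows the size of a nested family of sets, an idea familiar from length bounds for steepest descent curves \cite{MP}.

\begin{Lemma}[Waiting Times]\label{lem:wait}
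Let $\X=\R^d$, $T0=0$, $D>0$ and $\delta_k=2^{1-k}D$ for $k\ge0$. There are numbers $b_k\ge\delta_k$ with $\sum_kb_k\le C(d,\bar\alpha)D$ and the following property. Every KM orbit with $|y_i|\le D$ and $|w_i|\le\delta_k$ satisfies $|w_n|\le\delta_k/4$ whenever $A_n-A_i\ge(b_k/\delta_k)^2$.
\end{Lemma}
\begin{proof}
By scaling take $D=1$. Such an orbit remains in the compact set $K_k=\{x:|x|\le1,\ |Vx|\le\delta_k\}$. Write $\delta=\delta_k$, let $j\ge i$ be the first index with $|w_j|\le\delta/4$, and put $N=A_j-A_i$ and $b=\delta\sqrt N$. Summing over $i\le n<j$, Lemma~\ref{lem:KM} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:energy}
b^2/16\le\sum\alpha_n|w_n|^2\le C,\qquad\sum|w_{n+1}-w_n|\le C\delta\sqrt N .
\end{equation}
Let $b_k$ be $\delta_k$ plus the supremum of $b$ over all such orbits and starting indices. Then $b_k\le C$.

Fix an integer $l\ge1$ and put $\eta=2^{-l}$. Let $\Gamma_k$ be the maximum of $|\det(q_1,\dots,q_d)|$ over $q_1,\dots,q_d\in K_k\cup\{|q|\le\eta\}$. Since $\eta^d\le\Gamma_{k+1}\le\Gamma_k\le1$, we have $\sum_k\log_2(\Gamma_k/\Gamma_{k+l})\le dl^2$. So all but at most $dl^2+3l$ values of $k$ satisfy
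\[
k\ge3l\quad\text{and}\quad\Gamma_k\le2\Gamma_{k+l}.
\]
We show that $b_k\le C2^{-l}$ for these $k$, with $C$ independent of $l$. This proves the lemma, because $\sum_l(dl^2+3l)2^{-l}<\infty$.

Let $q_1,\dots,q_d$ attain $\Gamma_{k+l}$. By Cramer's rule, every point of $K_k$ has coordinates of absolute value at most $2$ in this basis. For $q\in K_{k+l}$, inequality \eqref{eq:coco} gives $\langle w_n,y_n-q\rangle\le2\eta\delta$, whereas
\[
2\sum\alpha_n\langle w_n,y_n-q\rangle=|y_j-q|^2-|y_i-q|^2-\sum\alpha_n^2|w_n|^2\ge-C .
\]
Hence $\sum\alpha_n|\langle w_n,y_n-q\rangle|\le4N\eta\delta+C$. Comparing with the case $q=0$, we find
\begin{equation}\label{eq:orth}
\sum_n\alpha_n|\langle w_n,q_s\rangle|\le C(N\eta\delta+1)\qquad(1\le s\le d).
\end{equation}
This bound is immediate for those $q_s$ with $|q_s|\le\eta$.

Given $1\le M\le N$, split $\{i,\dots,j-1\}$ into consecutive blocks with durations in $[M,3M]$. Consider a block of duration $M'$, and let $\bar w$ be the $\alpha_n$-weighted mean of $w_n$ on it. Then $M'\bar w$ is a difference of two points of $K_k$, so $M'|\bar w|^2\le4\sum_s|\langle\bar w,q_s\rangle|$. With $n$ running over the block,
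\begin{align*}
\sum_n\alpha_n|w_n|^2&=M'|\bar w|^2+\sum_n\alpha_n|w_n-\bar w|^2\\
&\le\frac4M\sum_{s,n}\alpha_n|\langle w_n,q_s\rangle|+6M\delta\sum_n|w_{n+1}-w_n| .
\end{align*}
Adding the blocks and using \eqref{eq:energy} and \eqref{eq:orth} gives, for some $C_1\ge1$,
\[
b^2/16\le C(N\eta\delta+1)/M+C_1M\delta^2\sqrt N .
\]
Take $M=\sqrt N/(32C_1)$. If this is less than $1$, then $b\le C\delta$. Otherwise the last inequality applies and gives $b^2\le C(b\eta+\delta/b)$. Since $\delta\le2\eta^3$, in both cases $b\le C\eta$.
\end{proof}

\begin{Theorem}[Convergence under the Dini Condition]\label{thm:dini}
Let $\X=\R^d$. Assume \textup{(A1)--(A3)}, \textup{(Dini)} and telescoping steps. For all $x_0$ in a neighborhood of $p$ that is independent of $T$, the iteration converges to a fixed point, and
\[
|x_n-p|\le|x_0-p|+C|x_0-p|^{3/2},\qquad D_\vartheta(x_n,Tx_n)\le\frac{C|x_0-p|^2}{A_n}\qquad(n\ge1).
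\]
Moreover $D_\vartheta(x_n,Tx_n)=o(1/A_n)$.
\end{Theorem}
\begin{proof}
Recall that $p=0$. Let $D=2|x_0|>0$ be small, and take $\delta_k,b_k$ from Lemma~\ref{lem:wait}. We construct indices $0=n_0<n_1<\cdots$ with $|x_{n_k}|\le D$ and $r_{n_k}\le\delta_k$. These conditions hold for $k=0$.

Given $i=n_k$, let $j$ be the first index with $N=A_j-A_i\ge4(b_k/\delta_k)^2$. Then $4\le N\le5(b_k/\delta_k)^2$. Put $R=3\delta_k$ and $a=R\sqrt N\le7b_k\le CD$.

We claim that $r_n\le2\delta_k$ for $i\le n\le j$. At a first violating index $n$ we would still have $r_n\le r_{n-1}+2|e_{n-1}|\le R$. Apply Proposition~\ref{prop:track} to $(i,n)$, or Lemma~\ref{lem:KM}(1) if $A_n-A_i<4$. This gives $r_n\le\delta_k+CR\sqrt a\le2\delta_k$ for small $D$, a contradiction.

Thus $(i,j)$ is an $R$-window. Let $(y_n)$ be the KM orbit with $y_i=x_i$, and let $n_{k+1}$ be the index of the time in \eqref{eq:good}. Then $A_{n_{k+1}}-A_i\ge N/2-1\ge(b_k/\delta_k)^2$, so Lemma~\ref{lem:wait} gives
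\[
r_{n_{k+1}}\le\delta_k/4+CR\sqrt a\le\delta_{k+1}.
\]
By Proposition~\ref{prop:track} and Lemma~\ref{lem:KM}(2),
\begin{equation}\label{eq:fejer}
|x_n-q|\le|x_{n_k}-q|+Cb_k^{3/2}\qquad(q\in\Fix T,\ n_k\le n\le n_{k+1}).
\end{equation}
Taking $q=0$ and summing over the stages so far, we get $|x_n|\le|x_0|+CD^{3/2}\le D$. This closes the induction and proves the first bound.

Since $r_n\to0$, any cluster point $q$ of $(x_{n_k})$ is fixed. Then \eqref{eq:fejer} and $\sum b_k^{3/2}<\infty$ give $x_n\to q$. Finally, for $n_k\le n\le n_{k+1}$,
\[
A_nr_n^2\le20\sum_{l\le k}4^{l-k}b_l^2 .
\]
The right side is at most $CD^2$ and tends to $0$, and $D_\vartheta(x_n,Tx_n)\le Cr_n^2$.
\end{proof}

\section{Sharpness: Rough Geometries, Resonant Steps and Infinite Dimension}\label{sec:sharp}
Fix steps satisfying (A3). All our examples belong to the following class.

\begin{Definition}[Nearly quadratic functions]
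A function $\vartheta=\frac12|\cdot|^2+\psi$ is \emph{nearly quadratic} if $\psi\in C^2(\X)$, $\|\nabla^2\psi\|\le\frac13$, and $\nabla^2\psi$ has modulus $C\omega$ on $\X$.
\end{Definition}

Such a function is strongly convex and satisfies (A2) at every point. We now write $F=\nabla\vartheta$ and $H=F'$. The bound on the Hessian gives
\begin{equation}\label{eq:jump}
|x_{n+1}-x_n|\le2\alpha_n|Tx_n-x_n| .
\end{equation}
An example on a closed subspace extends to $\X$ by using $\frac12|\cdot|^2$ and the identity map on the orthogonal complement. So it suffices to work in $\R^2=\mathbb C$ and in $\ell^2$. Put $\lambda(\theta)=1-8\theta^2+\ii\theta$.

\begin{Lemma}[Nested Rotations]\label{lem:rot}
Let $0<\theta_k\le\frac1{16}$ and $0<\rho_{k+1}\le\theta_k^2\rho_k$ for $k\ge1$. There is a nonexpansive $T\colon\mathbb C\to\mathbb C$ with $\Fix T=\{0\}$ and $|Tx-x|\le|x|/4$, such that $Tx=\lambda(\theta_k)x$ whenever $\rho_k/2\le|x|\le2\rho_k$.
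\end{Lemma}
\begin{proof}
Put $S0=0$, and on the $k$th annulus put $Sx=(1-64\theta_k^2+8\ii\theta_k)x$. This multiplier has absolute value at most $1-24\theta_k^2$. If $x$ is in the $k$th annulus and $y$ is $0$ or lies in a later one, then $|y|\le4\theta_k^2|x|$. Hence
\[
|Sx-Sy|\le(1-24\theta_k^2)|x|+|y|\le|x|-|y|\le|x-y| .
\]
By Kirszbraun's theorem, $S$ extends to a nonexpansive map of $\mathbb C$. Take $T=\frac78I+\frac18S$. Its fixed-point set is convex, contains $0$ and meets no annulus, so it equals $\{0\}$.
\end{proof}

The first example uses lacunary series, the classical obstruction to Young integration at exponent $1/2$ \cite{Young}. A standard envelope argument selects the frequencies for a general modulus.

\begin{Lemma}[Choice of Amplitudes]\label{lem:amp}
If \textup{(Dini)} fails, there are numbers $c_j\ge0$, $j\ge0$, with
\[
\sum_j2^jc_j^2=\infty,\qquad\sum_jc_j\min(1,2^jt)\le C\omega(t)\quad(t>0).
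\]
\end{Lemma}
\begin{proof}
Let $u_j=\min(1,2^{j/2}\omega(2^{-j}))$. Then $\sum u_j^2=\infty$, and $u_j\le2^{|j-k|/2}u_k$ by \eqref{eq:concave}. Let $\mathcal S$ be the set of $j$ such that $u_l\le2^{|l-j|/4}u_j$ for all $l$. For each $k$, a maximizer $j$ of $2^{-|j-k|/4}u_j$ lies in $\mathcal S$ and satisfies $u_k\le2^{-|j-k|/4}u_j$. Hence $\sum_ku_k^2\le C\sum_{j\in\mathcal S}u_j^2$. Take $c_j=2^{-j/2}u_j$ on $\mathcal S$ and $c_j=0$ elsewhere. The first series then diverges.

At $t=2^{-k}$ the second series equals $2^{-k/2}\sum_{j\in\mathcal S}2^{-|j-k|/2}u_j$. On either side of $k$, let $j_0$ be the nearest element of $\mathcal S$. The terms on that side are at most
\[
2^{-|j-j_0|/4}\,2^{-|j_0-k|/2}u_{j_0}\le2^{-|j-j_0|/4}u_k .
\]
This proves the bound for $t=2^{-k}$. It extends to all $t$ by monotonicity and \eqref{eq:concave}.
\end{proof}

\begin{Theorem}[A Repelling Fixed Point]\label{thm:barrier}
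Suppose that \textup{(Dini)} fails. There are a nearly quadratic $\vartheta$ on $\R^2$ and a nonexpansive $T$ with $\Fix T=\{0\}$ such that $\inf_n|x_n|>0$ for every $x_0\ne0$.
\end{Theorem}
\begin{proof}
Multiply the $c_j$ of Lemma~\ref{lem:amp} by a constant so that $\kappa=\sum c_j$ is sufficiently small. We build an annulus that no orbit can cross inwards, and then repeat it at smaller scales.

\emph{Step 1: outward drift on one circle.} Let $\rho\le1$ be a power of $2$, and let $J$ be a finite set of indices $j$ with $m_j:=2^j\rho\ge1$. For $x=(\rho+\nu)e^{\ii\phi}$ put
\[
\psi_{\rho,J}(x)=\sum_{j\in J}c_j4^{-j}\,\Psi(2^j\nu)\cos(m_j\phi),\qquad\Psi(s)=\chi(s)\bigl(s+\tfrac12s^2\bigr).
\]
The $j$th term is smooth and supported in $|\nu|<\rho/4$. Its derivatives of order $q\le3$ are bounded by $Cc_j2^{(q-2)j}$, with $C$ absolute. For $\vartheta=\frac12|\cdot|^2+\psi_{\rho,J}$ define
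\[
Q(x)=\bigl\langle x,H(x)^{-1}F''(x)[\ii x,\ii x]\bigr\rangle ,
\]
and let $\bar Q(r)$ be its mean over $|x|=r$. We claim that, with $C$ absolute,
\begin{equation}\label{eq:drift}
\bar Q(\rho)/\rho^2\ge\Sigma/4-C,\qquad\Sigma=\sum_{j\in J}m_jc_j^2 .
\end{equation}

Replace $\vartheta(x)$ by $\rho^{-2}\vartheta(\rho x)$, which turns the left side into $\bar Q(1)$. Near the unit circle the perturbation becomes $\nu f(\phi)+\frac12\nu^2g(\phi)$, where now $\nu=|x|-1$ and
\[
f=\sum_{j\in J}\frac{c_j}{m_j}\cos(m_j\phi),\qquad g=\sum_{j\in J}c_j\cos(m_j\phi).
\]
Note that $|f|,|f'|,|g|\le\kappa$. On the circle use the frame $\mathbf n=e^{\ii\phi}$, $\mathbf t=\ii\mathbf n$. There $F=(1+f)\mathbf n$ and $\langle H\mathbf n,\mathbf n\rangle=1+g$. Differentiating $F$ once and twice in $\phi$ gives
\[
H\mathbf t=f'\mathbf n+(1+f)\mathbf t,\qquad F''[\mathbf t,\mathbf t]=H\mathbf n+(f''-1-f)\mathbf n+2f'\mathbf t .
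\]
Hence $Q=f''\langle\mathbf n,H^{-1}\mathbf n\rangle+O(1)$, and
\[
\langle\mathbf n,H^{-1}\mathbf n\rangle=\Bigl(1+g-\frac{f'^2}{1+f}\Bigr)^{-1}=1-g+\mathcal N(f,f',g),
\]
where $\mathcal N$ is $C\kappa$-Lipschitz on $[-\kappa,\kappa]^3$. The mean of $f''(1-g)$ is $\Sigma/2$. For the remaining term we use Douglas's formula for the $H^{1/2}$ seminorm,
\[
[u]^2:=\sum_{m\in\mathbb Z}|m||\hat u(m)|^2=\frac1{4\pi^2}\iint\frac{|u(\phi)-u(\phi')|^2}{|e^{\ii\phi}-e^{\ii\phi'}|^2}\,d\phi\,d\phi' .
\]
We have $[f]^2\le[f']^2=[g]^2=\Sigma/2$, so the integral form gives $[\mathcal N(f,f',g)]\le C\kappa\sqrt\Sigma$. By Parseval's identity, the mean of $f''\mathcal N$ is at most $[f'][\mathcal N]\le C\kappa\Sigma$ in absolute value. This proves \eqref{eq:drift} for small $\kappa$.

Return to the original scale. Since $\sum2^jc_j^2=\infty$, we can choose $J$, beyond any given index, so that $(1-\alpha_*)\bar Q(\rho)>17\rho^2$. By continuity there is $\eta\in(0,\rho/4)$ with $(1-\alpha_*)\bar Q(r)\ge17r^2$ for $|r-\rho|\le\eta$.

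\emph{Step 2: a barrier.} Let $\vartheta$ be any nearly quadratic function that agrees with the one above on $\rho/2\le|x|\le2\rho$. Let $Tx=\lambda(\theta)x$ on this annulus and $|Tx-x|\le|x|/4$ everywhere. In this step constants may depend on $\rho$ and $J$, but not on $\theta$. When $\bigl||x_n|-\rho\bigr|\le\eta$ and $\theta$ is small, Taylor's formula gives
\[
x_{n+1}=x_n+\alpha_n(\ii\theta-8\theta^2)x_n+\tfrac12\alpha_n(1-\alpha_n)\theta^2H(x_n)^{-1}F''(x_n)[\ii x_n,\ii x_n]+O(\alpha_n\theta^3).
\]
Choose a smooth $U$ on the annulus with $\partial_\phi U=Q-\bar Q$, and put $\mathcal L(x)=|x|^2-(1-\alpha_*)\theta U(x)$. Then
\[
\mathcal L(x_{n+1})-\mathcal L(x_n)=\alpha_n\theta^2\bigl[(\alpha_n-16)|x_n|^2+(1-\alpha_*)\bar Q(|x_n|)+(\alpha_*-\alpha_n)Q(x_n)+O(\theta)\bigr],
\]
which is at least $-C\theta^2\epsilon_n$ for small $\theta$.

Suppose that $|x_0|\ge\rho$ and that $n''$ is the first index with $|x_{n''}|<\rho-\eta$. Let $n'<n''$ be the last earlier index with $|x_{n'}|\ge\rho$. By \eqref{eq:jump}, $|x_{n'}|\le2|x_{n'+1}|<2\rho$. The step from $x_{n'}$ is therefore $O(\theta)$, so $|x_{n'}|\le\rho+\eta$. Summing the increments of $\mathcal L$ from $n'$ to $n''$ gives $|x_{n''}|^2\ge\rho^2-C\theta$. This is a contradiction for small $\theta$. Thus $|x_0|\ge\rho$ implies $|x_n|\ge\rho-\eta$ for all $n$.

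\emph{Step 3: all scales.} Choose $\rho_k$, $J_k$, $\theta_k$ successively as in Steps 1 and 2, with disjoint sets $J_k$, with $\theta_k\le\frac1{16}$ and with $\rho_{k+1}\le\theta_k^2\rho_k$. Take $T$ from Lemma~\ref{lem:rot} and $\psi=\sum_k\psi_{\rho_k,J_k}$. The series converges in $C^2$, we have $\|\nabla^2\psi\|\le C\kappa\le\frac13$, and
\[
\|\nabla^2\psi(x)-\nabla^2\psi(y)\|\le C\sum_jc_j\min(1,2^j|x-y|)\le C\omega(|x-y|).
\]
Every $x_0\ne0$ satisfies $|x_0|\ge\rho_k$ for some $k$, and Step 2 applies.
\end{proof}

\begin{Corollary}[No Global Convergence]\label{cor:global}
For any steps satisfying \textup{(A3)}, there are a strongly convex $\vartheta\in C^\infty(\R^2)$, a linear strict contraction $T$ and a point $x_0$ such that $\inf_nD_\vartheta(x_n,Tx_n)>0$.
\end{Corollary}
\begin{proof}
Apply Steps 1 and 2 with $\omega(t)=\sqrt t$, a single annulus, and $Tx=\lambda(\theta)x$ on the whole plane.
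\end{proof}

The hypotheses of \cite{HL} permit zero noise, so Theorems 3.3 and 4.3 of that paper do not hold as stated.

The next example shows why it matters whether $1/\alpha$ is an integer. Along a slow rotation, $Tx_n$ lies about $1/\alpha$ steps ahead of $x_n$. If it falls between two iterates, we can alter $\vartheta$ there without touching the orbit.

\begin{Theorem}[Cycles for the Other Constant Steps]\label{thm:cycle}
Let $\alpha_n\equiv\alpha$ with $1/\alpha\notin\mathbb N$, and suppose that \textup{(Lip)} fails. There are a nearly quadratic $\vartheta$ on $\R^2$ and a nonexpansive $T$ with $\Fix T=\{0\}$ such that every neighborhood of $0$ contains a nonconstant periodic orbit of \eqref{eq:BKM}.
\end{Theorem}
\begin{proof}
Given $\rho>0$ and a large integer $L$, put $\sigma=2\pi/L$, $\theta=\sigma/\alpha$, $x_n=\rho e^{\ii n\sigma}$ and $z_n=\lambda(\theta)x_n$. With constants depending only on $\alpha$,
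\[
z_n=\rho e^{\ii(n+1/\alpha)\sigma}+O(\rho\sigma^2),\qquad
\xi_n:=\frac{x_{n+1}-(1-\alpha)x_n}\alpha-z_n=O(\rho\sigma^2).
\]
Since $1/\alpha\notin\mathbb N$, there is $c=c(\alpha)>0$ such that, for large $L$, the discs of radius $s=c\rho\sigma$ about $z_0,\dots,z_{L-1}$ are disjoint and contain no $x_n$. Let
\[
\psi_\rho(x)=\sum_{n=0}^{L-1}\chi(|x-z_n|/s)\,\langle\xi_n,x-z_n\rangle .
\]
For $\vartheta=\frac12|\cdot|^2+\psi_\rho$ we have $F(x_n)=x_n$ and $F(z_n)=z_n+\xi_n$. So $(x_n)$ is an orbit of \eqref{eq:BKM} whenever $Tx_n=z_n$ for all $n$.

Moreover $\|\nabla^2\psi_\rho\|\le Cs/\rho$ and $\|\nabla^3\psi_\rho\|\le C/\rho$. By \eqref{eq:concave}, $\nabla^2\psi_\rho$ has modulus $\frac{Cs}{\rho\,\omega(s)}\,\omega$. As (Lip) fails, this coefficient tends to $0$ when $L\to\infty$, and so does the $C^2$ norm of $\psi_\rho$. Choose $\rho_k$ and $L_k$ successively, for $k\ge1$, so that both quantities are at most $2^{-k}/3$, the support lies in the $k$th annulus, and Lemma~\ref{lem:rot} applies. Take $\psi=\sum_k\psi_{\rho_k}$ and the map $T$ of that lemma.
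\end{proof}

In infinite dimension, small displacements produced by different coordinates can accumulate.

\begin{Theorem}[Escape to Infinity]\label{thm:infinite}
Suppose that \textup{(Lip)} fails. There are a nearly quadratic $\vartheta$ on $\ell^2$ and a linear nonexpansive $T$ such that $|x_n|\to\infty$ for some starting points arbitrarily close to $0$.
\end{Theorem}
\begin{proof}
\emph{Step 1: a finite-dimensional block.} Let $L\ge1$, let $\varepsilon>0$ be small, and put $s_k=(k-1)\varepsilon$. For $(s,y,z)\in\R\times\R^L\times\mathbb C^L$ define
\[
\psi=\sum_{k=1}^L\chi\bigl(|(z_1,\dots,z_{k-1})|\bigr)\,\psi_k,\qquad
\psi_k=\varepsilon\,(s-s_k)\,\chi(s-s_k)\,\chi(y_k)\,\chi(|z_k|-1).
\]
The $k$th summand is supported where $|z_k|>3/4$, and all later ones where $|z_k|<1/4$. The supports are thus disjoint, and $\|\nabla^2\psi\|+\|\nabla^3\psi\|\le C\varepsilon$ with $C$ independent of $L$. Also $\psi$ vanishes near $0$. For parameters $\gamma_k,\theta_k\in[0,1)$ let
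\[
T(s,y,z)=\bigl(s,\ ((1-\gamma_k)y_k)_k,\ (e^{\ii\theta_k}z_k)_k\bigr).
\]
Start the iteration at $s=0$ and $y_k=z_k=1$ for all $k$.

We prove the following by induction on $k=0,\dots,L$. For every $\eta>0$ there are parameters, vanishing for all indices $j>k$, such that some iterate satisfies
\begin{equation}\label{eq:stage}
|s-k\varepsilon|<\eta,\qquad|z_j|<\eta\ \ (j\le k),\qquad|y_j-1|,\,|z_j-1|<\eta\ \ (j>k).
\end{equation}
The case $k=0$ is trivial. Assume the case $k-1$, with a much smaller tolerance $\eta'$, at the index $n'$. Each iterate depends continuously on the parameters, so these inequalities persist for small $\gamma_k>0$.

On the open set
\[
\mathcal O=\{|(z_1,\dots,z_{k-1})|<\tfrac18,\ \ y_j>\tfrac14\text{ for }j>k\}
\]
we have $\psi=\psi_k$. Run the iteration from $x_{n'}$ with $\psi_k$ in place of $\psi$. All coordinates other than $(s,y_k,z_k)$ then follow \eqref{eq:KM}. Those with $j<k$ do not increase in absolute value, and those with $j>k$ are constant. This orbit and its image under $T$ stay in $\mathcal O$, so it is the true orbit. It remains to follow $(s,y_k,z_k)$.

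First keep $\theta_k=0$. The residual of the reduced system is $\gamma_k|y_k|$ and its Hessian is Lipschitz. The proof of \eqref{eq:size} bounds its errors by $C\alpha_n\gamma_k^2y_k^2$. For small $\gamma_k$ and $0<y_k\le2$, each step therefore multiplies $y_k$ by a factor in $[1-2\alpha_n\gamma_k,\,1-\alpha_n\gamma_k/2]$. Thus $y_k\to0$, and the errors sum to $O(\gamma_k)$. Fix $\gamma_k$ so small that, at some later index $n''$,
\[
|y_k|<\tfrac18,\qquad|s-s_k|<2\eta',\qquad|z_k-1|<2\eta' .
\]

Now choose $\theta_k>0$ so small that these inequalities, and those on the other coordinates, still hold at $n''$. On $\mathcal O\cap\{|y_k|<\frac18\}$ the function $\psi$ depends only on $(s,z_k)$. As before, from $n''$ onwards the iteration reduces to these two variables. The reduced Legendre function is invariant under the isometry $(s,z_k)\mapsto(s,e^{\ii\theta_k}z_k)$, so its gradient commutes with $T$. The dual iterates hence satisfy the linear recursion
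\[
u_{n+1}=(1-\alpha_n)u_n+\alpha_nTu_n .
\]
Their second coordinate tends to $0$, since $\sum\alpha_n(1-\alpha_n)=\infty$. Their first coordinate is constant and equals $s''+\varepsilon$, where $s''$ is the value of $s$ at $n''$. The gradient is the identity on $\{z_k=0\}$, so $(s,z_k)\to(s''+\varepsilon,0)$. This proves \eqref{eq:stage}.

For $k=L$ and small $\eta$, the orbit reaches $\{|z|<\frac18\}$, where $\psi=0$. From then on it follows \eqref{eq:KM}, and $s$ keeps a constant value of at least $L\varepsilon/2$.

\emph{Step 2: scaling and direct sum.} For small $\rho>0$ take $\varepsilon=\omega(\rho)$ and $L=\lceil2/(\rho\varepsilon)\rceil$, and replace $\psi(x)$ by $\rho^2\psi(x/\rho)$. This multiplies the orbit by $\rho$. By \eqref{eq:concave}, the new Hessian has modulus $C\omega$ with $C$ independent of $\rho$. The orbit eventually has norm at least $1$, while the squared norm of its starting point is
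\[
2L\rho^2\le4\rho/\omega(\rho)+2\rho^2\longrightarrow0\qquad(\rho\to0).
\]
For each $l\ge1$ choose such a block with starting point of norm at most $2^{-l}$. On the Hilbert sum of the blocks, take the direct sum of the maps and the sum of the Legendre functions. The Hessian is block diagonal, so this function is nearly quadratic, and the blocks evolve independently. Start the blocks $l\ge l_0$ at their chosen points and the others at $0$. Then $|x_0|\le2^{1-l_0}$ and $|x_n|\to\infty$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and Future Directions}\label{sec:end}
For maps that are nonexpansive in a Hilbert norm, strong convexity of $\vartheta$ does not ensure convergence of the Bregman-KM iteration. Local convergence is governed by the modulus of the Hessian. The exact condition is (Dini) for telescoping steps in finite dimension and (Lip) otherwise. Three questions lie outside our results. \medskip

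\noindent\textsc{Other Norms:} Lemmas~\ref{lem:inc} and~\ref{lem:wait} use the inner product. How does the threshold depend on the norm in which $T$ is nonexpansive? \medskip

\noindent\textsc{Dual Noise:} Adding centered noise after applying $\nabla\vartheta$ avoids the bias described in Section~\ref{sec:conv}. Is (Dini) still sufficient for local convergence with high probability? \medskip

\noindent\textsc{Global Convergence:} Which Legendre functions give convergence for every nonexpansive map with a fixed point and every starting point? By Corollary~\ref{cor:global}, smoothness alone cannot decide this.

\end{document}
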